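\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\GD}{\mathcal{G}_{\Delta}}
\newcommand{\GK}{\mathcal{G}_{\Delta K}}

\title{Tight Robustness Guarantees for\\ $K$-Hop Voronoi Communication Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot team running the W-MSR algorithm can reach agreement despite non-cooperative members if its communication graph is sufficiently robust. Robustness is expensive to test, so graphs that have it by construction are valuable. Saulnier, Zhou, Pappas and Kumar proved that the graph of Voronoi neighbors is $(2,2)$-robust and that its two-hop extension is $(3,3)$-robust, and asked whether the pattern continues. We show that it does: for any $N\ge 2K+1$ robots in the plane, not all collinear, the $K$-hop extension is $(K+1,2K)$-robust. We then show that for $N\ge 6K-1$ the same graph is $2K$-robust, nearly twice the level that the pattern suggests. Such a team can reject $K$ non-cooperative robots in total, or $K-1$ in every neighborhood. The value $2K$ is optimal, and the required team size is optimal up to an additive constant. For $N\ge 6K$ we determine exactly which pairs $(r,s)$ are guaranteed over all formations.
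\end{abstract}

\section{Introduction}
Distributed estimation, formation control and exploration all require robots to agree on shared quantities through local messages. Linear consensus achieves this, but one robot that ignores the update rule can pull the whole team to a value of its choosing. The Weighted Mean-Subsequence-Reduced (W-MSR) algorithm~\cite{LeBlanc2013,Zhang2012} prevents this by having each robot discard the most extreme values it receives. Its guarantees depend on a graph property, $(r,s)$-robustness, which is coNP-complete to decide~\cite{Zhang2015}. A large team therefore needs a rule for choosing neighbors that makes the test unnecessary.

Several such rules are known for structured formations. Salda\~na \emph{et al.} use triangular networks to reject one non-cooperative robot~\cite{Saldana2016}, and Guerrero-Bonilla \emph{et al.} give sufficient communication ranges for robots on lattices~\cite{Guerrero2020}. For robots on a line, Zhang \emph{et al.} show that an $r$-connected proximity graph is $r$-robust when the formation is more than three communication radii long~\cite{Zhang2015}; see also~\cite{Pirani2018} on vehicle platoons.

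The closest work to ours is that of Saulnier \emph{et al.}~\cite{Saulnier2022}, which allows arbitrary planar positions. They consider the graph $\GK$ that joins robots at most $K$ hops apart in the Delaunay triangulation. They prove that it is $(K+1,K+1)$-robust for $K=1$, $N\ge3$ and for $K=2$, $N\ge5$, where $N$ is the number of robots. For larger $K$ they leave the question open, with numerical support from teams of up to 19 robots.

In this paper we answer that question and go beyond it. For every non-collinear planar formation and every $K\ge1$, we prove that $\GK$ is $(K+1,2K)$-robust when $N\ge2K+1$, and $2K$-robust when $N\ge6K-1$. The second statement is the main result. It is new already for $K=2$, and it raises the tolerated number of non-cooperative robots per neighborhood from the $\lfloor K/2\rfloor$ that $(K+1)$-robustness would give to $K-1$. Examples show that $2K$ cannot be increased and that, for $K\ge5$, a team of $6K-8$ robots is not always enough. Together these results give the exact worst-case $(r,s)$-robustness of $\GK$ for $N\ge6K$.

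\section{Background}
Let $\calV$ be a set of $N$ robots communicating over a fixed undirected graph. In each round of W-MSR with parameter $F$, a cooperative robot compares the values of its neighbors with its own. Among the values above its own it discards the $F$ largest, and among those below it discards the $F$ smallest, discarding all of them on a side that has fewer than $F$. It then takes a convex combination of its own value and the remaining ones, with weights bounded below by a positive constant. \emph{Resilient consensus} means that the cooperative values stay within their initial range and converge to a common limit.

A non-cooperative robot may send arbitrary values. Unless it is called \emph{Byzantine}, it sends the same value to all its neighbors in a given round. The \emph{$F$-global} model allows $F$ non-cooperative robots in total, and the \emph{$F$-local} model allows $F$ among the neighbors of each cooperative robot.

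\begin{definition}[\cite{LeBlanc2013}]
For $\calS\subseteq\calV$, let $\calX^r_{\calS}$ consist of the vertices of $\calS$ having at least $r$ neighbors outside $\calS$. A graph is \emph{$(r,s)$-robust} if any two non-empty disjoint sets $\calS_1,\calS_2$ with $\calX^r_{\calS_1}\ne\calS_1$ and $\calX^r_{\calS_2}\ne\calS_2$ satisfy
\[
|\calX^r_{\calS_1}|+|\calX^r_{\calS_2}|\ge s .
\]
It is \emph{$r$-robust} if it is $(r,1)$-robust.
\end{definition}

We use two known convergence results. In the $F$-global model, W-MSR with parameter $F$ guarantees resilient consensus if and only if the graph is $(F+1,F+1)$-robust~\cite{LeBlanc2013}. In the $F$-local model, $(2F+1)$-robustness is sufficient, even against Byzantine robots~\cite{Zhang2012,LeBlanc2013}.

Throughout, the robots occupy distinct points of the plane that are not all collinear, and $\GD$ is their Delaunay triangulation, with ties broken arbitrarily. Our proofs apply equally to any other triangulation of the points. Write $d$ for hop distance in $\GD$. The graph $\GK$ joins distinct $x,y$ when $d(x,y)\le K$. As in~\cite{Saulnier2022}, its edges are direct communication channels. Relaying through untrusted robots is a different model~\cite{Yuan2022}.

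In the proofs, adjacency and paths refer to $\GD$, and we say that $x$ \emph{sees} $y$ if $d(x,y)\le K$. We write $\Gamma(U)$ for the set of vertices outside $U$ with a neighbor in $U$, and $\Gamma[y]=\Gamma(y)\cup\{y\}$. The graph $\GD$ is 2-connected, and each $\Gamma(y)$ induces a connected graph. The second fact is also the main tool of~\cite{Saulnier2022}.

\section{Resilient Consensus for $K$-Hop Voronoi Graphs}
This section gives the two robustness theorems and their consequences for W-MSR. The first theorem is proved by sliding a clique of $\GK$ across the formation, one vertex at a time.

\begin{theorem}\label{thm:small}
Let $K\ge1$, $N\ge2K+1$ and $1\le r\le K+1$. Then $\GK$ is $\bigl(r,\,2(2K+1-r)\bigr)$-robust. In particular it is $(K+1,2K)$-robust, and hence $(K+1,K+1)$-robust.
\end{theorem}

Taking $r=K+1$ with $K=1,2$ recovers the theorems of~\cite{Saulnier2022}, whose argument for $K=2$ also yields $s=4$.

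A \emph{triangle} is any set of three mutually adjacent vertices, whether or not it bounds a face. A \emph{gallery} is a sequence of triangles in which consecutive ones share an edge. A family of triangles is \emph{connected} if any two members are joined by a gallery within the family. Since $\Gamma(y)$ is connected, the triangles containing $y$ form a connected family, and hence so do all the triangles of $\GD$.

A \emph{patch} is the vertex set of a non-empty connected family, and a \emph{block} is a patch with $2K+1$ vertices. A connected family can be built from any of its members by adding one triangle at a time, and can be extended in the same way until it contains every triangle. Each step adds at most one vertex, which has two earlier neighbors. Thus patches induce 2-connected graphs, and when $N\ge2K+1$ every patch with at most $2K+1$ vertices lies in a block.

\begin{lemma}\label{lem:slide}
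Let $N\ge2K+1$. Every block is a clique of $\GK$. Any two blocks are joined by a sequence of blocks in which each step exchanges at most one vertex.
\end{lemma}
\begin{IEEEproof}
Put $n=2K+1$. Two vertices of a block lie on a common cycle of length at most $n$, so they see each other.

The second claim is a standard exchange argument. First let blocks $Q,Q'$ come from families that share a triangle. Building both families from that triangle gives chains of patches $Q_3\subset\dots\subset Q_n=Q$ and $Q'_3\subset\dots\subset Q'_n=Q'$, indexed by size. Every union $Q'_i\cup Q_j$ is a patch. Let $j(i)$ be the least $j$ for which this union has $n$ vertices, and put $R_i=Q'_i\cup Q_{j(i)}$. Then $R_3=Q$ and $R_n=Q'$. Since $j(i+1)\le j(i)$, we have $|R_{i+1}\setminus R_i|\le1$.

If $K\ge2$, two triangles sharing an edge belong to a common family that defines a block. If $K=1$, they are themselves blocks differing in one vertex. The general case follows by moving along a gallery.
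\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:small}]
Let $\calS_1,\calS_2$ be disjoint, and let $v_i\in\calS_i\setminus\calX^r_{\calS_i}$ for $i=1,2$. A block containing $v_1$ has at most $r-1$ vertices outside $\calS_1$. A block containing $v_2$ has at least $2K+2-r\ge r$ vertices in $\calS_2$, all of them outside $\calS_1$. By Lemma~\ref{lem:slide}, some block has exactly $r$ vertices outside $\calS_1$. Its other $2K+1-r$ vertices belong to $\calX^r_{\calS_1}$. By symmetry, $|\calX^r_{\calS_2}|\ge2K+1-r$ as well.
\end{IEEEproof}

No graph on $N$ vertices is more than $\lceil N/2\rceil$-robust, as a balanced partition shows. Hence $r=K+1$ is the limit when $N=2K+1$. Larger teams do much better.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $N\ge6K-1$. Then $\GK$ is $2K$-robust.
\end{theorem}

The Appendix contains the proof.

\begin{corollary}\label{cor:wmsr}
W-MSR with parameter $F$ achieves resilient consensus on $\GK$
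\begin{enumerate}
\item in the $F$-global model, if $F\le K$ and $N\ge2K+1$;
\item in the $F$-local model, even with Byzantine robots, if $F\le K-1$ and $N\ge6K-1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first case, Theorem~\ref{thm:small} with $r=F+1$ gives $s=2(2K-F)\ge F+1$. In the second case $2F+1\le2K$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Examples}
Three examples mark the limits of these results. All use the ``two lines'' formation of~\cite{Saulnier2022}. Place robot $i\in\{1,\dots,N\}$ at $(i,0)$ if $i$ is even and at $(i,\sqrt3)$ if $i$ is odd. The Delaunay triangulation is a strip of equilateral triangles, and $i$ sees $j$ exactly when $|i-j|\le2K$.

\subsection{A Group at One End}\label{sec:end}
Let $N\ge4K+2$ and $1\le r\le2K$. Put $a=2K+2-r$, $\calS_1=\{1,\dots,a\}$ and $\calS_2=\calV\setminus\calS_1$. Robot $1$ sees only $r-1$ robots outside $\calS_1$, so $\calX^r_{\calS_1}\ne\calS_1$ and $|\calX^r_{\calS_1}|\le2K+1-r$. Robot $a+i$, where $i\ge1$, can see $r$ robots of $\calS_1$ only if $i\le2K+1-r$ and $a\ge r$. Hence robot $2a$ is not in $\calX^r_{\calS_2}$, we have $|\calX^r_{\calS_2}|\le2K+1-r$, and $\calX^r_{\calS_2}$ is empty when $r\ge K+2$.

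Robots $1$ and $N$ each have degree $2K$ in $\GK$, so the sets $\{1\}$ and $\{N\}$ show that the graph is not $(2K+1)$-robust. These bounds exclude $(K+2,K+2)$-robustness, so the restriction $F\le K$ in Corollary~\ref{cor:wmsr} is necessary.

\subsection{A Team That Is Too Small}
Let $K\ge5$ and $N=6K-8$. Divide the robots, in order, into a left part of size $2K-2$, a middle part of size $2K-4$ and a right part of size $2K-2$. Mark the fifth, sixth and seventh robots of each side part, counting outward from the middle. Let $\calS_1$ consist of the middle part and the six marked robots, and let $\calS_2$ be the rest.

A marked robot sees no robot of the opposite side part. It therefore sees at most $2K-5$ robots of $\calS_2$, and each robot of $\calS_2$ sees at most $(2K-4)+3=2K-1$ robots of $\calS_1$. Each of the first two and last two middle robots sees at most $2K-5$ robots of $\calS_2$ on its near side and four on its far side. Every other middle robot sees all $2K+2$ robots of $\calS_1$, and hence at most $(4K+1)-(2K+2)=2K-1$ of $\calS_2$.

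Thus $\GK$ is not $2K$-robust. For $K\ge5$, the bound $6K-1$ in Theorem~\ref{thm:main} can be lowered by at most six.

\subsection{Byzantine Robots in the Middle}
Let $K$ consecutive robots be Byzantine, with cooperative robots holding the value $0$ on their left and $1$ on their right. The Byzantine robots send $0$ to the left and $1$ to the right. Each cooperative robot receives at most $K$ values different from its own, and W-MSR with $F=K$ discards them all. No value ever changes, so the restriction $F\le K-1$ in Corollary~\ref{cor:wmsr} is necessary against Byzantine robots.

\section{Exact Guarantees for $K$-Hop Voronoi Graphs}
The theorems and the first example match for every $r$.

\begin{theorem}\label{thm:exact}
Let $K,r,s\ge1$ and $N\ge6K$. Then $\GK$ is $(r,s)$-robust for every non-collinear formation of $N$ robots if and only if $r\le2K$ and
\[
s\le\begin{cases}2(2K+1-r),& r\le K+1,\\ 2K+1-r,& r\ge K+2.\end{cases}
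\]
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:end} gives necessity, and Theorem~\ref{thm:small} gives sufficiency for $r\le K+1$. The remaining case follows from Theorem~\ref{thm:main} and the known fact that $(r+s-1)$-robustness implies $(r,s)$-robustness~\cite{LeBlanc2013}. Indeed, if $\calS_1,\calS_2$ violate $(r,s)$-robustness, then the sets $\calS_i\setminus\calX^r_{\calS_i}$ are non-empty, and each of their vertices sees at most $(r-1)+(s-1)$ vertices outside its own set.
\end{IEEEproof}

The largest guaranteed value of $r=s$ is therefore $K+1$, which agrees with the computations in~\cite{Saulnier2022}. Those computations fixed $r=s$, and so could not reveal the guarantees with $K+2\le r\le2K$.

\section{Conclusions}
We have determined the worst-case $(r,s)$-robustness of the $K$-hop Voronoi communication graph for non-collinear planar teams of at least $6K$ robots. With a large enough team, $F$ hops protect against $F$ non-cooperative robots in total, and $F+1$ hops protect against $F$ in every neighborhood. Neither guarantee requires a robustness computation.

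Some questions remain. For $K\ge5$, the team size from which $2K$-robustness always holds lies between $6K-7$ and $6K-1$, and we have not found its exact value. We have also not decided whether $F=K$ can be tolerated in the $F$-local model when the non-cooperative robots are not Byzantine. Finally, a three-dimensional version of Theorem~\ref{thm:main} would be useful for aerial teams.

\appendix[Proof: $2K$-robustness of $\GK$]
Theorem~\ref{thm:small} covers $K=1$, so let $K\ge2$ and $N\ge6K-1$. Suppose that $\GK$ is not $2K$-robust. Then there are non-empty disjoint sets $A,B$ such that each vertex of either set sees at most $2K-1$ vertices outside that set. Call $A$ and $B$ the \emph{colors}, and call all other vertices \emph{neutral}. A triangle is neutral if all its vertices are.

We start by counting what two nearby vertices of different colors can see, with neutral vertices counted twice. This idea comes from the one-dimensional argument of~\cite{Zhang2015}. In a triangulation the count gives no immediate contradiction, but it shows that the colors can meet only behind a separator of at most three vertices. Comparing such separators, we find a central patch that avoids one color. We then cover $\calV$ by the sets seen by two pairs of vertices at this patch, and these sets turn out to be too small.

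\subsection{Preliminaries}
Give a set $U$ the weight $\omega(U)=|U\setminus A|+|U\setminus B|$. For $u\in A$ and $v\in B$, let $I(u,v)$ be the set of vertices seen by both. By assumption,
\begin{equation}\label{eq:pair}
|I(u,v)|\le\omega(I(u,v))\le4K-2.
\end{equation}
Moreover,
\begin{equation}\label{eq:patch}
|T|\le2K-1\quad\text{for each patch $T$ that misses a color.}
\end{equation}
To see this, suppose that a larger patch misses $A$. Then some block has at least $2K$ vertices outside $A$, while a block meeting $A$ has at most $2K-1$. By Lemma~\ref{lem:slide} some block has exactly $2K$. That block meets $A$, a contradiction.

An \emph{ear} is a vertex of degree two, and a triangle is \emph{inner} if it contains no ear. Ears are pairwise non-adjacent vertices of the boundary cycle, so there are at most $N/2$ of them. Deleting them leaves a triangulated disk. Hence every non-ear, and every edge between non-ears, lies in an inner triangle, and the inner triangles at a non-ear form a connected family. The two neighbors of an ear are adjacent, so an ear is never an interior vertex of a shortest path.

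\subsection{Pockets}
A \emph{pocket} is a non-empty connected set $P$ for which there is a partition $\calV=P\cup S\cup O$ with
\[
S=\Gamma(P)=\Gamma(O),\qquad |S|\le3,\qquad |P\cup S|\le4K-2.
\]
We call $S$ its \emph{gate} and $O$ its \emph{outside}. The pocket $P'$ has gate $S'$ and outside $O'$, and similarly for subscripts. The bound on $N$ gives
\begin{equation}\label{eq:outside}
|O|\ge2K+1.
\end{equation}

Let $D$ be a component of the graph induced by $O$, and let $s\in\Gamma(D)\subseteq S$. A path in $\Gamma(s)$ from $D$ to $P$ leaves $D$ at another vertex of $\Gamma(D)$. So $\Gamma(D)$ induces a graph with no isolated vertex, and the same holds for $S$. The gate is therefore an edge, a three-vertex path or a triangle, and it contains no ear. A \emph{center} of the pocket is a gate vertex adjacent to all other gate vertices. Every edge of the gate contains a center.

We say that $P$ \emph{encloses} $y$ if $y\in P$ and neither of the following holds:
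\begin{itemize}
\item $S$ is a three-vertex path and $y$ is adjacent to its middle vertex;
\item $S$ is a triangle and $y$ is adjacent to at least two of its vertices.
\end{itemize}
Any two vertices of $P$ that are not enclosed are adjacent to a common center.

\begin{lemma}\label{lem:uncross}
If a pocket $P'$ encloses a center $z$ of a pocket $P$, then either $P\subsetneq P'$, or both $O'\subseteq P$ and $O\subseteq P'$.
\end{lemma}
\begin{IEEEproof}
The set $P$ is connected and contains a neighbor of $z\in P'$. If $S'\cap P=\emptyset$, it follows that $P\subsetneq P'$.

Otherwise take $a\in S'\cap P$. Since $S\subseteq\Gamma[z]\subseteq P'\cup S'$, each component of $O'$ lies in $P$ or in $O$. Suppose that one lies in $O$. Its neighborhood contains an edge $e\subseteq S'\setminus P$, so $S'=e\cup\{a\}$. The neighbors of $a$ in $e$ lie in $S\setminus\{z\}$ and are therefore adjacent to $z$. They consist of the middle vertex of $S'$ if $S'$ is a path, and of two vertices if it is a triangle. Either way $P'$ does not enclose $z$, a contradiction. Hence $O'\subseteq P$. Then $O'\cup S'\subseteq P\cup S$, and taking complements gives $O\subseteq P'$.
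\end{IEEEproof}

The next lemma says that removing one side of a gate almost preserves the growth that 2-connectivity provides.

\begin{lemma}\label{lem:detour}
Let $z$ be a center of a pocket $P$, let $D\in\{P,O\}$, and let $T\ni z$ induce a 2-connected graph. Let $W\subseteq\calV$ and $a,b\in T\setminus D$, with $a\in W$ and $d(b,W)=q+1\ge1$. Then at least $2q-1$ vertices of $T\setminus D$ have distance between $1$ and $q$ from $W$. If $a=z$, at least $2q$ do.
\end{lemma}
\begin{IEEEproof}
Assume $q\ge1$. Take two internally disjoint paths from $a$ to $b$ in $T$, and delete their vertices in $D$. In each remaining sequence, consecutive vertices are adjacent or both lie in $S$. The distance from $W$ therefore changes by at most one per step, except that it may change by two in a step between the ends of a three-vertex path $S$. So each sequence attains all the distances $1,\dots,q$, apart from at most one that is skipped in such a step.

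This gives $2q-1$ vertices unless both sequences contain such a step. In that case $a$ and $b$ are the ends of $S$, so $q=1$ and $z$ is the required vertex. If $a=z$, all of $S$ is within distance one of $W$, and nothing is skipped.
\end{IEEEproof}

\subsection{Links}
A \emph{link} is a connected set $W$, together with a pair $u\in A$, $v\in B$ and an integer $1\le k\le K-1$, such that every vertex of $W$ is within distance $k$ of both $u$ and $v$, and
\[
\omega(W)\ge4k,\qquad |W|\le2k+2.
\]

\begin{lemma}\label{lem:links}
(i) An inner triangle that meets both colors is contained in a link with $k=1$ whose pair lies in the triangle.

(ii) Let $\tau_0,\dots,\tau_n$, with $n\ge1$, be a gallery in which $\tau_0$ is the only triangle meeting $A$ and $\tau_n$ is the only one meeting $B$. Let $T$ be its vertex set. Then some link $W\subseteq T$, with its pair in $T$, contains all neutral vertices of $T$.
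\end{lemma}
\begin{IEEEproof}
(i) If the triangle has a neutral vertex, it has weight four and is itself a link. Otherwise write it as $\{x,x',y\}$, where $x,x'$ have one color and $y$ has the other. Since $y$ is not an ear and $\Gamma(y)$ is connected, $y$ has a further neighbor $w$ adjacent to $x$ or $x'$, say to $x$. Take $W=\{x,x',y,w\}$, with the pair $x,y$.

(ii) The set $T$ has exactly two colored vertices, $u\in\tau_0\setminus\tau_1$ and $v\in\tau_n\setminus\tau_{n-1}$. Both $T\setminus\{u\}$ and $T\setminus\{v\}$ are patches, so $4\le|T|\le2K$ by \eqref{eq:patch}. A patch with $2k+1$ vertices has diameter at most $k$. If $|T|=2k+1$, take $W=T$. If $|T|=2k+2$, take $W=T\setminus\{u,v\}$. This set is the union of the edges shared by consecutive triangles, so it is connected, and it lies in both of the smaller patches. In each case $\omega(W)=4k$ and $1\le k\le K-1$.
\end{IEEEproof}

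For a link $W$, put $J=K-k$ and $L_j=\{x:d(x,W)=j\}$. The \emph{ball} $W\cup L_1\cup\dots\cup L_J$ of the link lies in $I(u,v)$. By \eqref{eq:pair}, $L_{J+1}$ is non-empty and
\begin{equation}\label{eq:layers}
|L_1|+\dots+|L_J|\le4J-2.
\end{equation}
Call a layer $L_j$ \emph{thin} if $1\le j\le J$ and $|L_j|\le3$. Each thin layer defines a \emph{pocket of $W$}. Its outside is $\{x:d(x,W)>j\}$, and its gate consists of the vertices of $L_j$ with a neighbor in $L_{j+1}$. The pocket itself contains $W,L_1,\dots,L_{j-1}$ and lies in the ball.

The \emph{main pocket} of $W$ is the one defined by the last thin layer, which exists by \eqref{eq:layers}. If that layer is $L_1$, then \eqref{eq:layers} forces $|L_1|=2$. So the main pocket either has a two-vertex gate or contains $\Gamma[y]$ for every $y\in W$. In both cases it encloses every vertex of $W$.

\begin{lemma}\label{lem:heavy}
Let $O$ be the outside of any pocket, and let $W$ be a link with $W\not\subseteq O$. Then no pocket of $W$ contains $O$.
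\end{lemma}
\begin{IEEEproof}
Otherwise $O$ lies in the ball of $W$. Apply Lemma~\ref{lem:detour} with $T=\calV$, $D=O$, $a\in W\setminus O$ and $b\in L_{J+1}$. At least $2J-1$ vertices of $L_1\cup\dots\cup L_J$ lie outside $O$. By \eqref{eq:layers},
\[
|O|\le(2J-1)+(|W|-1)\le2J+2k=2K,
\]
which contradicts \eqref{eq:outside}.
\end{IEEEproof}

\subsection{A Central Patch}
Call a vertex \emph{free} if it is not an ear and lies in no link.

\begin{lemma}\label{lem:central}
There is a non-empty connected set $X$ of free vertices such that no pocket encloses every vertex of $X$.
\end{lemma}
\begin{IEEEproof}
If there are no pockets, there are no links, and any single non-ear will do. Otherwise, Lemmas~\ref{lem:uncross} and~\ref{lem:heavy} give the following fact.
\begin{itemize}
\item[$(*)$] If a center of a pocket $P$ lies in a link, then the main pocket of that link strictly contains $P$.
\end{itemize}
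Let $P_0$ be a pocket of maximum size and $z_0$ one of its centers. By $(*)$, $z_0$ is free. Let $X$ be its component in the graph induced by the free vertices.

Suppose that a pocket $P_1$ encloses $z_0$, and let $z_1$ be a center of $P_1$. It suffices to show that $z_1\in X$. By maximality and Lemma~\ref{lem:uncross}, $O_1\subseteq P_0$ and $O_0\subseteq P_1$. In particular neither $z_0$ nor $z_1$ lies in $O_0\cup O_1$. Since $S_i\subseteq\Gamma[z_i]$ for $i=0,1$, every shortest path from $z_0$ to $z_1$ avoids $O_0\cup O_1$. Such a path also contains no ear.

Take one such path. If all its vertices are free, we are done. Otherwise one of them, $y$, lies in a link with main pocket $P$. By Lemma~\ref{lem:heavy}, $P$ contains neither $O_0$ nor $O_1$. By Lemma~\ref{lem:uncross}, it therefore encloses neither $z_0$ nor $z_1$. It does enclose $y$, so $y$ is an interior vertex of the path.

If $|S|=2$, then $z_0,z_1\notin P$. The path visits the two adjacent gate vertices on opposite sides of $y$, which is impossible for a shortest path. So $|S|=3$ and $\Gamma[y]\subseteq P$. Choose a center $t$ of $P$ adjacent to whichever of $z_0,z_1$ lie in $P$. On each side of $y$ the path has a vertex of $\Gamma[t]$: the endpoint, if it lies in $P$, and otherwise a gate vertex at least two steps from $y$. These two vertices are at distance at most two. Hence the path is $(z_0,y,z_1)$, and $t$ is adjacent to both endpoints.

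Now $(z_0,t,z_1)$ is also a shortest path. By $(*)$, either $t$ is free, or we can repeat the argument at $t$ with a strictly larger pocket. The repetition must end, so $z_1\in X$.
\end{IEEEproof}

Say that a color is \emph{exposed} to a non-ear $y$ if some gallery starts at an inner triangle containing $y$, ends at a triangle meeting that color, and has only neutral triangles before its last one. At least one color is exposed to every non-ear.

\begin{lemma}\label{lem:exposed}
Exactly one color is exposed to each vertex of $X$, and it is the same color for all of them.
\end{lemma}
\begin{IEEEproof}
Suppose that both colors are exposed to a free vertex $y$. By Lemma~\ref{lem:links}(i), no inner triangle at $y$ meets both colors. So $y$ is neutral, since otherwise the gallery exposing the other color would consist of one such triangle.

Join the starting triangles of the two galleries through inner triangles at $y$. In the combined gallery, each non-neutral triangle either is an inner triangle at $y$, or is an end triangle next to a neutral one. None of them meets both colors. A shortest segment of this gallery that meets both colors therefore satisfies Lemma~\ref{lem:links}(ii), possibly after reversal, and includes a triangle at $y$. This places $y$ in a link, a contradiction.

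Two adjacent vertices of $X$ lie in a common inner triangle. A gallery from that triangle, stopped at its first non-neutral member, exposes a color to both. The lemma follows because $X$ is connected.
\end{IEEEproof}

By symmetry, assume that the exposed color is $A$. The inner triangles meeting $X$ then miss $B$, and they form a connected family. Extend it to a maximal connected family $\calC$ of triangles that miss $B$, and let $C$ be its vertex set. The patch $C$ meets $A$, and it contains $X$ and every non-ear adjacent to $X$. By \eqref{eq:patch}, $|C|\le2K-1$.

\subsection{Covering the Graph}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\ell(y)=d(y,C)$ and $h=\max_y\ell(y)$.

\emph{Step 1: A link toward a farthest vertex.} Since $|C|<N/2$, some non-ear lies outside $C$. We can therefore choose $y^*$ with $\ell(y^*)=h\ge1$, and a shortest path $(c,p,\dots,y^*)$ from $C$ to $y^*$, such that $p$ is not an ear. (If $h\ge2$ this is automatic. If $h=1$, choose $p=y^*$ to be a non-ear.)

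Take a triangle of $\calC$ at $c$, and a path in $\Gamma(c)$ from another of its vertices to $p$. The edges of this path, together with $c$, form a gallery. Since $p\notin C$, the path meets $B$. Let $v_1$ be its first vertex in $B$, and let $c'$ be the preceding vertex. Then $cc'$ is an edge of a triangle of $\calC$, so $c$ and $c'$ have degree at least three. So does $v_1$, which is either $p$ or an interior vertex of the path. Thus $\tau=\{c,c',v_1\}$ is inner.

If $\tau$ meets $A$, apply Lemma~\ref{lem:links}(i). Otherwise continue from $\tau$ across $cc'$ along a gallery in $\calC$, up to the first triangle meeting $A$, and apply Lemma~\ref{lem:links}(ii) to the reversed gallery. In both cases we obtain a link $W$ with pair $(u_1,v_1)$ such that
\[
u_1\in C,\qquad c,c'\in W,\qquad \ell\le1\text{ on }W.
\]

\emph{Step 2: The gates of $W$ meet $C$.} Let $P$ be any pocket of $W$. By Lemma~\ref{lem:central}, some $x\in X$ is not enclosed by $P$. We claim that $P$ has a center $z$ with
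\begin{equation}\label{eq:center}
z\in C\quad\text{and}\quad x\in O\cup\Gamma[z],
\end{equation}
and that $S\subseteq C$ if $|S|=2$. If $x\in O$, a gallery in $\calC$ from a triangle at $x$ to a triangle at $c\in P$ crosses an edge of $S$, and this edge lies in $C$. If $x\in S$, an edge of $S$ at $x$ lies in $C$. In both cases take $z$ to be a center on that edge. If $x\in P$, then $|S|=3$ and $x$ is adjacent to a center, which lies in $C$ because it is not an ear. This proves the claim. In particular, $\ell\le1$ on $S$.

\emph{Step 3: Some pocket contains $2h$ vertices of $C$.} Let $\delta=d(y^*,W)$. By Step 1, $\delta\in\{h-1,h\}$. Suppose that $L_i$ is thin with $i<h$, and let $S$ be its gate. Let $y_i\in L_i$ lie on a shortest path from $W$ to $y^*$. Then $\ell(y_i)\ge h-\delta+i$, and $y_i\in S$ whenever $i<\delta$.
\begin{itemize}
\item If $\delta=h$, then $y_i\in S\setminus C$. Step 2 gives $i=1$ and $|S|=3$.
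\item If $\delta=h-1$, then $\ell(y_i)\ge2$, so $y_i\notin S$ by Step 2. Hence $i=\delta$ and $|L_i|\ge|S|+1\ge3$.
\end{itemize}
So at most one thin layer has index below $h$, and such a layer has three vertices. By \eqref{eq:layers}, there must be a thin layer $L_j$ with $j\ge h$.

From now on $P$ is the pocket defined by $L_j$, and $x,z$ are as in \eqref{eq:center}. Each of $L_1,\dots,L_{j-1}$ separates $c$ from $z$, so it contains two vertices of the 2-connected set $C$. Together with $c$ and $c'$, this gives $|C\cap P|\ge2j\ge2h$. Hence
\begin{equation}\label{eq:rest}
1\le|C\setminus P|\le2(K-h)-1.
\end{equation}

\emph{Step 4: Vertices that see all of $\calV\setminus P$.} Every $y\notin P$ is within distance $h$ of some $b\in C\setminus P$. Indeed, if a shortest path from $y$ to $C$ ends in $P$, it visits $S$ earlier and can be ended at $z$ instead. We claim that $w$ sees all of $\calV\setminus P$ in each of the following cases:
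\begin{enumerate}
\item[(a)] $w\notin P$, and $w$ lies in $C$ or has two neighbors in $C$;
\item[(b)] $w$ is adjacent to $z$.
\end{enumerate}
It suffices to show that $d(w,b)\le K-h$ for all $b\in C\setminus P$. Note that $K-h\ge1$ by \eqref{eq:rest}.

For (a), let $b\ne w$ and apply Lemma~\ref{lem:detour} with $T=C\cup\{w\}$ and $D=P$, measuring distance from $w$. Counting $b$ as well, we get $2(d(w,b)-1)\le|C\setminus P|$. Then \eqref{eq:rest} gives $d(w,b)\le K-h$.

For (b), let $b\ne z$ and apply the lemma with $T=C$ and $D=P$, measuring distance from $z$. Counting $z$ and $b$ as well, we get $2d(z,b)\le|C\setminus P|$. So $d(z,b)\le K-h-1$, which also holds for $b=z$. The claim follows.

\emph{Step 5: Both colors contain such a vertex.} Let $\calF$ be the family of triangles that miss $P$ or contain $z$. We check that $\calF$ is connected. Take any gallery between two of its members, and consider a maximal run of triangles not in $\calF$. The triangle just before the run either contains $z$ or misses $P$. If it does not contain $z$, it shares with the run an edge of $S\setminus\{z\}$. Then $S$ is a triangle, and we can step to it across that edge. The same holds just after the run. So the run can be replaced by a gallery of triangles containing $z$.

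By \eqref{eq:center}, some inner triangle at $x$ belongs to $\calF$. Since $|C\cup P|\le6K-3<N$, some vertex lies outside $C\cup P$, and it too lies in a triangle of $\calF$. Follow a gallery in $\calF$ from the former triangle to the latter. It starts in $\calC$ and leaves $\calC$, so it meets $B$. Let $v_2$ be the first vertex of $B$ that it meets. The earlier triangles belong to $\calC$, so $v_2$ has two neighbors in $C$. They are not all neutral, because $B$ is not exposed to $x$. Hence one of them contains a vertex $u_2\in A\cap C$.

Each of $u_2,v_2$ lies in a triangle of $\calF$, so it is outside $P$ or adjacent to $z$. Step 4 now gives $\calV\setminus P\subseteq I(u_2,v_2)$.

\emph{Step 6: Counting.} The pocket $P$ lies in $I(u_1,v_1)$, so $I(u_1,v_1)$ and $I(u_2,v_2)$ together cover $\calV$. Each of $v_1,v_2$ forms a triangle with an edge of a member of $\calC$. Thus $C\cup\{v_1,v_2\}$ is a patch with at most $2K+1$ vertices, and it lies in a block. This block contains $u_1,v_1,u_2,v_2$, so by Lemma~\ref{lem:slide} it lies in $I(u_1,v_1)\cap I(u_2,v_2)$. By \eqref{eq:pair},
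\[
N\le2(4K-2)-(2K+1)=6K-5.
\]
This contradicts $N\ge6K-1$. Therefore $\GK$ is $2K$-robust.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{LeBlanc2013}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.
\bibitem{Zhang2012}
H.~Zhang and S.~Sundaram, ``Robustness of information diffusion algorithms to locally bounded adversaries,'' in \emph{Proc. American Control Conf.}, 2012. arXiv:1110.3843.
\bibitem{Zhang2015}
H.~Zhang, E.~Fata, and S.~Sundaram, ``Robustness of complex networks with implications for consensus and contagion,'' arXiv:1203.6119.
\bibitem{Saldana2016}
D.~Salda\~na, A.~Prorok, M.~F.~M. Campos, and V.~Kumar, ``Triangular networks for resilient formations,'' in \emph{Proc. Int. Symp. Distributed Autonomous Robotic Systems}, 2016.
\bibitem{Guerrero2020}
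L.~Guerrero-Bonilla, D.~Salda\~na, and V.~Kumar, ``Dense $r$-robust formations on lattices,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2020.
\bibitem{Pirani2018}
M.~Pirani, E.~Hashemi, B.~Fidan, J.~W. Simpson-Porco, H.~Sandberg, and K.~H. Johansson, ``Resilient estimation and control on $k$-nearest neighbor platoons: A network-theoretic approach,'' arXiv:1803.01753, 2018.
\bibitem{Saulnier2022}
K.~Saulnier, L.~Zhou, G.~Pappas, and V.~Kumar, ``Resilient consensus via Voronoi communication graphs,'' arXiv:2209.04381, 2022.
\bibitem{Yuan2022}
L.~Yuan and H.~Ishii, ``Resilient consensus with multi-hop communication,'' arXiv:2201.03214, 2022.
\end{thebibliography}

\end{document}
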